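# How to Privately Detect Anomalies in Any Metric Space: Sharp Thresholds at Stretch 2, 3 and 7

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sensitive privacy, due to Asif, Papakonstantinou and Vaidya, lets a curator say whether one given record is an anomaly while protecting every record that has at least $\tau$ records within distance $r$. Can the curator publish the whole list of anomalies under a single privacy budget? We determine, up to logarithmic factors, how complete this list can be in the worst case over metric spaces.

A detector has *stretch* $c$ and *margin* $\alpha$ if it lists the records that have at most $\tau-\alpha$ records within distance $cr$, and lists only anomalies, with error probability $\gamma\le 1/40$ per record. We consider $(\varepsilon,\delta)$-sensitive privacy with $\varepsilon\le1$, $0<\delta\le 1/(100\tau)$, and $\tau$ at least a polylogarithmic multiple of $1/\varepsilon^2$. There are four regimes. First, for $c<2$ no margin suffices. Second, for $2\le c<3$ the optimal margin is $\tilde\Theta(1/\varepsilon^2)$. Third, for $3\le c<7$ it is $\tilde\Theta(1/\varepsilon)$. Fourth, for $c\ge7$ it is exactly $2$. The hidden factors are polylogarithmic in $\tau/(\delta\gamma)$ and do not depend on the dimension, the domain, or the number of records. The mechanisms run in cubic time and use only pairwise distances.

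**KEYWORDS:** sensitive privacy; anomaly detection; differential privacy; metric spaces; fingerprinting codes

## 1 INTRODUCTION

An analyst who looks for fraud usually does not know which transaction to ask about. What she needs is the list of suspicious transactions, and the other customers need that list to reveal almost nothing about them. These needs conflict, because a record is judged anomalous by comparison with the other records.

Asif, Papakonstantinou and Vaidya [3] introduced sensitive privacy (SP) for this setting. It gives the guarantee of differential privacy (DP) to every record that is normal or nearly normal. They solved anomaly *identification*, where the queried record is fixed in advance. They left open anomaly *detection*, where all anomalies must be found. We study detection for their main model, the $(\beta,r)$-anomaly, in arbitrary metric spaces.

### 1.1 Why is detection harder than identification?

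One could ask an identification query about every record, but two things go wrong. The queries would themselves be private data. Moreover, the composition theorem of [3] multiplies $\varepsilon$ by the number of queries in a ball of radius $r$. In high dimension one normal record can be close to very many anomalies, so this factor has no bound in terms of $\beta$.

The second difficulty is inherent. We show that in some spaces no private mechanism can reliably list even the records that have no other record within distance $r$. The requirement must therefore be relaxed, and the definition of anomaly offers two parameters to relax: the radius and the count.

### 1.2 What can be achieved?

Let $\tau$ be the count at which a record becomes protected. We keep the privacy requirement at radius $r$. We ask the list to contain the records that have at most $\tau-\alpha$ records within distance $cr$. Under the parameter conditions in the abstract, Theorem 3.3 gives the least margin $\alpha$ that is achievable in all metric spaces.

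| Stretch | Optimal margin |
|---|---|
| $1\le c<2$ | none suffices |
| $2\le c<3$ | $\tilde\Theta(1/\varepsilon^2)$ |
| $3\le c<7$ | $\tilde\Theta(1/\varepsilon)$ |
| $c\ge 7$ | exactly $2$ |

Thus doubling the radius removes all dependence on dimension, and no smaller factor does.

For comparison, take a record that occurs once and has $\tau-\alpha$ records within distance $r$. The mechanism of [3] errs on this *single* query with probability $e^{-\varepsilon\alpha}/(1+e^\varepsilon)$, so it needs a margin of order $1/\varepsilon$. At stretch 3 we obtain the entire list at that margin, up to logarithmic factors. At stretch 7 we obtain it at margin 2, where for small $\varepsilon$ the single-query mechanism is close to a coin flip.

### 1.3 How do we prove it?

Our mechanisms test the records one at a time. A test can come out clearly normal, clearly anomalous, or borderline, and it is known that only borderline outcomes need to be charged to the privacy budget [6, 8]. Our starting observation is that under SP a borderline record is itself an anomaly, so it can be published. It then serves as a *marker* that shows where budget has been spent. The task is to find a rule for skipping tests that keeps few markers near any point, yet does not skip a record that must be listed.

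At stretch 3 the rule is simple. At stretch 2 the noise level must adapt to the nearby markers, and a triangle-free structure bounds their number. At stretch 7 we use a property specific to SP: no protected record can enter or leave an isolated cluster of fewer than $\tau-1$ records, so its size can be read without noise.

The lower bounds use fingerprinting codes. Here the obstacle is that only records in dense regions are protected, while the detector is only obliged to list records far from such regions. We overcome it by hiding the dense region itself with a fingerprinting code.

## 2 PRELIMINARIES AND NOTATION

**Database:** Records lie in a metric space $(\mathcal X,d)$. We take $r>0$ and rescale so that $r=1$. A database $x$ is a finite multiset over $\mathcal X$. We write $x(A)$ for the number of its records in a set $A$, with multiplicity, and $x+z$ for $x$ with one more copy of $z$. The closed ball of radius $\rho$ about $w$ is $N(w,\rho)$, and $B_x(w,\rho)=x(N(w,\rho))$.

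**Anomalies:** A record $w\in x$ is a $(\beta,1)$-*anomaly* if $B_x(w,1)\le\beta$, and is *normal* otherwise [14].

**Sensitive records:** In [3], a point is $k$-*sensitive* for $x$ if at most $k$ additions or removals can make it a normal record. Fix $1\le k<\beta$ and put
$$\tau=\beta+1-k\ \ge 2.$$
By [3, Lemma A.2], $z$ is $k$-sensitive for $x$ if and only if $B_x(z,1)\ge\tau$. Hence $x$ and $x+z$ are *neighbors* in the sensitive neighborhood graph of [3] exactly when $B_{x+z}(z,1)\ge\tau$. We use the word "neighbors" only in this sense.

## 3 SENSITIVELY PRIVATE DETECTION

**Definition 3.1 (approximate sensitive privacy).** A mechanism $M$ is $(\varepsilon,\delta)$-SP if for all neighbors $x,x'$, in either order, and every event $E$,
$$P(M(x)\in E)\le e^\varepsilon P(M(x')\in E)+\delta .$$

The case $\delta=0$ is the definition of [3]. As with DP, the parameters of independent mechanisms add under composition.

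**Definition 3.2 (detector).** Let $c\ge1$ and $\alpha\in\{1,\dots,\tau-1\}$. A *detector* with stretch $c$, margin $\alpha$ and error $\gamma$ is a mechanism that outputs a finite subset of $\mathcal X$, called the *list*, such that for every database $x$ and point $w$:

- **(D1)** if $w\in x$ and $B_x(w,c)\le\tau-\alpha$, then $w$ is listed with probability at least $1-\gamma$;
- **(D2)** if $w$ is absent from $x$ or normal in $x$, then $w$ is listed with probability at most $\gamma$.

Allowing $\delta>0$ is necessary (Appendix A.1).

**Claim 1.** *For $\mathcal X=\mathbb R$, no detector with error $\gamma<1$ is $(\varepsilon,0)$-SP, whatever its stretch and margin.*

Let $\alpha^*(c)$ be the least $\alpha$ such that every metric space has an $(\varepsilon,\delta)$-SP detector with stretch $c$, margin $\alpha$ and error $\gamma$. Put $\alpha^*(c)=\infty$ if there is no such $\alpha$. Throughout,
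$$L=\ln\frac{64\tau}{\delta\gamma},\qquad \mu=\frac{128L^3}{\varepsilon^2}.$$

**Theorem 3.3 (main).** *Let $0<\varepsilon\le1$, $0<\delta\le1/(100\tau)$, $0<\gamma\le1/40$, and $\tau\ge10^4L^3/\varepsilon^2$. Then:*

1. *for $1\le c<2$, $\ \alpha^*(c)=\infty$;*
2. *for $2\le c<3$, $\ (400\varepsilon)^{-2}<\alpha^*(c)\le\lceil 9216L^3/\varepsilon^2\rceil$;*
3. *for $3\le c<7$, $\ (3\varepsilon)^{-1}<\alpha^*(c)\le\lceil32L^2/\varepsilon\rceil$;*
4. *for $c\ge7$, $\ \alpha^*(c)=2$.*

The upper bounds are Theorems 4.3, 4.5 and 4.7, since a detector for one stretch is also a detector for any larger stretch. The lower bounds are Theorem 5.2.

On $n$ records, our detectors use $O(n^3)$ operations on pairwise distances. They never list an absent point, so the entire list is correct with probability at least $1-n\gamma$.

## 4 PRIVACY MECHANISM CONSTRUCTIONS

This section assumes the hypotheses of Theorem 3.3. We give one general construction and then instantiate it for stretch 3, 2 and 7.

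### 4.1 Construction: detection by marking

The construction has two parameters. The first is a real-valued *score* $s(w,x)$, which is large for clear anomalies. The second is a deterministic *rule*. Given a record, the current markers with their scales, and possibly $x$, the rule either skips the record or assigns it a positive *scale*. Fix a linear order on $\mathcal X$.

**Construction 1.**

1. Input $x$. Start with an empty list and no markers.
2. For each distinct record $w$ of $x$, in order, apply the rule. If it assigns a scale $\lambda(w)$:
   - set $\theta=L\,\big(2s(w,x)/\lambda(w)-1\big)$;
   - flip two independent coins, each heads with probability $e^\theta/(1+e^\theta)$;
   - if at least one is heads, list $w$;
   - if exactly one is heads, also make $w$ a marker.
3. Return the list.

Given the past, a tested record is listed with probability at most $2e^{\theta}$, and gets fewer than two heads with probability at most $2e^{-\theta}$. In particular,
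$$s\le0\ \Rightarrow\ P(\text{listed})\le2e^{-L},\qquad s\ge\lambda\ \Rightarrow\ P(\text{not two heads})\le2e^{-L}.\tag{1}$$

**Theorem 4.1 (marking is SP).** *Suppose that all scales are at least $32L^2/\varepsilon$. Suppose also that for all neighbors $x$ and $x'=x+z$ there is a set $Q\ni z$ such that:*

- *(P1) on each of $x$ and $x'$, the probability that some point of $Q$ is listed is at most $\delta/16$;*
- *(P2) for $w\notin Q$ we have $|s(w,x)-s(w,x')|\le1$, and, as long as no marker is in $Q$, the rule treats $w$ identically on $x$ and $x'$;*
- *(P3) in every run that lists no point of $Q$, the markers $u$ with $s(u,x)\ne s(u,x')$ satisfy $\sum_u\lambda(u)^{-2}\le1/\mu$.*

*Then Construction 1 is $(\varepsilon/2,\delta/2)$-SP.*

The theorem places no limit on the number of tests or of listed records. Its proof (Appendix A.2) uses neither the metric nor the definition of anomaly.

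Our main score is the *count score* $s_0(w,x)=\tau-B_x(w,1)$.

**Corollary 4.2.** *Use $s_0$ with a rule that depends only on the current record and the markers. Suppose that all scales are at least $32L^2/\varepsilon$, and that the markers in any ball of radius 1 always satisfy $\sum_u\lambda(u)^{-2}\le1/\mu$. Then Construction 1 is $(\varepsilon/2,\delta/2)$-SP, and lists each normal record with probability at most $2e^{-L}$.*

#### 4.1.1 Exact radius, and stretch 3

The *capacity rule* with parameters $(\alpha,K)$ is:

> Skip $w$ if at least $K$ markers lie in $N(w,2)$. Otherwise set $\lambda(w)=\alpha$.

Call a record $u$ *borderline* if $0<s_0(u,x)<\alpha$.

**Theorem 4.3.** *Let $\alpha\ge32L^2/\varepsilon$, and let $K$ be an integer with $1\le K\le\alpha^2/\mu$. With the count score, the capacity rule is $(\varepsilon/2,\delta/2)$-SP, and:*

1. *if $w\in x$, $B_x(w,1)\le\tau-\alpha$, and fewer than $K$ distinct borderline records lie in $N(w,2)$, then $w$ is listed with probability at least $1-2B_x(w,2)e^{-L}$;*
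2. *for $K=1$ and $\alpha=\lceil32L^2/\varepsilon\rceil$, it is a detector with stretch 3, margin $\alpha$ and error $\gamma$.*

Part 1 is a guarantee at the exact radius: apart from the stated error probability, only a crowd of borderline records can hide an anomaly. The proof is in Appendix A.3.

#### 4.1.2 Stretch 2

Suppose that $B_x(w,2)\le\tau-\alpha$. Borderline records may now lie in $N(w,2)$. However, each record of $N(w,2)$ outside $N(w,1)$ implies one more unit of score for $w$, and a larger score permits a noisier and cheaper test. For points $w,u$, let
$$D(w,u)=\text{the number of current markers in }N(w,2)\setminus N(u,1).$$
The *adaptive rule* is:

> Skip $w$ if some marker $u\in N(w,1)$ has $\lambda(u)\le\alpha+D(w,u)$. Otherwise set $\lambda(w)=(\alpha+D(w,w))/3$.

A marker $u$ is evidence that $s_0(u,x)<\lambda(u)$. The rule skips $w$ only when this evidence contradicts $B_x(w,2)\le\tau-\alpha$.

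**Lemma 4.4.** *Under the adaptive rule with $\alpha\ge1$, the markers in any ball of radius 1 always satisfy $\sum_u\lambda(u)^{-2}\le72/\alpha$.*

The reason is that three markers of comparable scale cannot be pairwise within distance 1.

**Theorem 4.5.** *With the count score and $\alpha=\lceil72\mu\rceil$, the adaptive rule gives an $(\varepsilon/2,\delta/2)$-SP detector with stretch 2, margin $\alpha$ and error $\gamma$.*

Both proofs are in Appendix A.4.

### 4.2 Margin 2 at stretch 7

The hard case is a record $w$ whose unit ball holds almost $\tau$ records and whose surroundings are almost empty. Its count score is tiny. But the unit ball cannot change along a path of neighboring databases until the surroundings have filled up, so we score the surroundings instead. Define
$$R_x(w,\rho)=\{v\in\mathcal X:\ x(N(w,1)\cap N(v,\rho))\ge\tau/3\},$$
$$Z_x(w)=N(w,1)\cup R_x(w,2),\qquad Y_x(w)=N(w,2)\cup R_x(w,3).$$
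These sets depend on $x$ only through its records in $N(w,1)$. Also $Z_x(w)\subseteq N(w,3)$ and $Y_x(w)\subseteq N(w,4)$. Put
$$f(w,x)=\begin{cases}\max\{0,\ \tau/2-x(Y_x(w)\setminus N(w,1))\}&\text{if }x(Z_x(w))\le\tau-2,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 4.6.** *If $f(w,x)>0$, then $B_x(z,1)\le\tau-2$ for every $z\in Z_x(w)$.*

So when $f(w,x)>0$, no neighbor of $x$ differs from it inside $Z_x(w)$. This is what makes the exact comparison with $\tau-2$ harmless. We use the score
$$s_1(w,x)=\min\{f(w,x),\ 2\tau-B_x(w,2)\}.$$
Say that a marker $u$ *conflicts* with $w$ if $w\in N(u,6)\cup R_x(u,7)$. The *cluster rule* is:

> Skip $w$ if at least $\tau$ markers conflict with it. Otherwise set $\lambda(w)=\tau/4$.

**Construction 2.**

1. Run Construction 1 with $s_0$ and the capacity rule $(\tau/4,\tau)$.
2. Independently, run Construction 1 with $s_1$ and the cluster rule.
3. Return the union of the two lists.

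**Theorem 4.7.** *Construction 2 is an $(\varepsilon,\delta)$-SP detector with stretch 7, margin 2 and error $\gamma$.*

Lemma 4.6 and Theorem 4.7 are proved in Appendix A.5.

## 5 LOWER BOUNDS

This section assumes only $0<\varepsilon\le1$, $\delta\le1/(100\tau)$ and $\gamma\le1/40$. The bounds hold regardless of running time.

A *Tardos matrix* [17] is a random $V\in\{0,1\}^{q\times m}$ with independent columns. Column $j$ first draws $p_j\in(0,1)$ with density $1/(\pi\sqrt{p(1-p)})$, and then draws independent Bernoulli$(p_j)$ entries. The following form of the fingerprinting argument [7, 9] is proved in Appendix A.6.

**Lemma 5.1.** *Let $M$ be $(\varepsilon,\delta)$-SP, $q\le\tau$, and $m\ge(200\varepsilon q)^2$. Fix a database $x_0$, points $w_1,\dots,w_m$, and a map $z:\{0,1\}^m\to\mathcal X$. For a matrix with rows $V_1,\dots,V_q$ put $x_V=x_0+\sum_i z(V_i)$. Suppose that $B_{x_V}(z(V_i),1)\ge\tau$ for all $V$ and $i$.*

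*Let $g_j(b)$ be the probability that $M(x_V)$ lists $w_j$, where $V$ is a Tardos matrix whose $j$-th column is overwritten by the constant $b\in\{0,1\}$. Then*
$$\Big|\frac1m\sum_{j=1}^m\big(g_j(1)-g_j(0)\big)\Big|\le\frac1{10}.$$

**Theorem 5.2.** *Let $\alpha\in\{1,\dots,\tau-1\}$. In each of the following cases, some finite metric space has no $(\varepsilon,\delta)$-SP detector with stretch $c$, margin $\alpha$ and error $\gamma$:*

1. *$c<2$;*
2. *$c<3$ and $\alpha\le\min\{\tau/2,\ (400\varepsilon)^{-2}\}$;*
3. *$c<7$ and $\alpha\le(3\varepsilon)^{-1}$;*
4. *$\alpha=1$.*

Case 1 applies the lemma once, with a dense hub that keeps the codewords sensitive. In case 2 that hub would be too close to the anomalies, so a second code takes its place. In case 3 the codewords form a dense cloud that moves, unnoticed, from distance 7 to distance 4. From there, $3\alpha$ insertions make the anomaly sensitive. The proofs are in Appendix A.7.

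In case 1, each target has fewer than $\lceil(200\varepsilon\alpha)^2\rceil$ borderline records nearby. Hence the bound on $K$ in Theorem 4.3 has the right order, up to logarithmic factors. Every finite metric space embeds isometrically in $\ell_\infty^D$ for some $D$, so Theorem 5.2 also applies to the maximum norm in high enough dimension.

## 6 RELATED WORK

Sensitive privacy and the detection problem come from [3]. That paper and its sequel [4] give mechanisms for identification queries. Kearns et al. [13] search for a targeted population that is fixed independently of the data. Under DP, Okada et al. [15] release the number of distance-based outliers and subspaces that contain many of them. Rauch et al. [16] score test points against a private reference set by partitioning the domain.

Another route to detection is to release a DP synopsis of all ball counts and filter the records through it. For a finite domain, PREM [11] answers a family $\mathcal F$ of counting queries with relative error, plus an additive error that grows as $\sqrt{\log|\mathcal X|}\log|\mathcal F|$. Private near neighbor counting [1, 5] relaxes the radius as we do, but the algorithms there use Euclidean structure and have error polynomial in the number of records. Private density-based clustering [2] treats constant dimension. We know of no earlier published detector for arbitrary metric spaces whose margin is independent of both the domain and the number of records.

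Our privacy analysis builds on known ideas. Bun, Steinke and Ullman [6] showed how to pay only for outcomes between two thresholds. Kaplan, Mansour and Stemmer [12] introduced per-record charging for the sparse vector technique. Cohen and Lyu [8] unified these in their target-charging technique, and our two-coin test is a form of their boundary wrapper. The supermartingale that handles varying scales follows the Rényi filter of Feldman and Zrnic [10]. Lemma 5.1 is a standard fingerprinting calculation [7, 9, 17].

What is new here is the use of published anomalies as markers, the three rules, the score of Section 4.2, the lower-bound instances, and the resulting thresholds.

## 7 KEY TAKEAWAYS AND CONCLUSION

When $\tau$ is at least a polylogarithmic multiple of $1/\varepsilon^2$, one approximate SP budget suffices to publish the clear anomalies in any metric space, provided that they are judged at twice the radius. In the worst case, a larger radius improves the margin at stretch 3 and at stretch 7. Between these values it gains at most logarithmic factors.

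The results have limits. Listed anomalies are published in the clear. The constants are large, and we have run no experiments. The bounds in the two middle regimes differ by powers of $L$. Finally, particular spaces can have smaller thresholds, and we have not determined those of Euclidean space.

## A APPENDIX

### A.1 Proof of Claim 1

Let $H=\lceil c\rceil$. For $t\in(H,H+1)$, let $x_t$ consist of $\tau$ copies of $0$ and one copy of $t$. By (D1), $M(x_t)$ lists $t$ with positive probability.

Add $\tau$ copies of $1$, then of $2$, and so on up to $H$, and then remove $t$. Each step joins two neighbors, and the final database $y$ does not depend on $t$. If $\delta=0$, it follows that $M(y)$ lists each $t\in(H,H+1)$ with positive probability.

Then for some $\eta>0$ there is an infinite sequence of distinct points, each listed with probability at least $\eta$. With probability at least $\eta$, infinitely many of them are listed. This is impossible because the list is finite. □

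### A.2 Proofs of Theorem 4.1 and Corollary 4.2

Let $\psi(t)=\ln(1+e^t)$. The number $T$ of heads in a test has law
$$P_\theta(T)=\binom2T e^{\theta T-2\psi(\theta)}.$$

**Lemma A.1.** *Let $a\ge1$, $\Delta=\theta-\theta'$ and $|a\Delta|\le1/4$. Put $\ell(T)=\ln(P_\theta(T)/P_{\theta'}(T))$. Then*
$$\mathbb E_\theta\exp\big(a\ell(T)-2a^2\Delta^2\,\mathbf 1[T=1]\big)\le1 .$$

*Proof.* Put $\kappa=a^2\Delta^2\le1/16$ and $v=\psi''(\theta)$. Since $|(\ln\psi'')'|\le1$, we have $e^{-1/4}v\le\psi''(t)\le e^{1/4}v$ whenever $|t-\theta|\le1/4$.

Direct substitution gives $P_\theta(T)e^{a\ell(T)}=e^{2b}P_{\theta+a\Delta}(T)$, where
$$b=\big[\psi(\theta+a\Delta)-\psi(\theta)-a\Delta\psi'(\theta)\big]+a\big[\psi(\theta-\Delta)-\psi(\theta)+\Delta\psi'(\theta)\big].$$
By Taylor's theorem, $b\le\frac12(a^2+a)\Delta^2e^{1/4}v\le\kappa e^{1/4}v$.

Next, $P_{\theta+a\Delta}(1)=2\psi''(\theta+a\Delta)\ge2e^{-1/4}v$, and $1-e^{-2\kappa}\ge2\kappa-2\kappa^2\ge\frac{15}8\kappa$. The expectation in the lemma therefore equals
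$$e^{2b}\big(1-(1-e^{-2\kappa})P_{\theta+a\Delta}(1)\big)\le\exp\Big(2\kappa v\big(e^{1/4}-\tfrac{15}8e^{-1/4}\big)\Big)\le1,$$
because $e^{1/2}<15/8$. □

*Proof of Theorem 4.1.* Fix $x$, $x'$ and $Q$. The *pruned run* is Construction 1 with all records in $Q$ skipped. An unlisted record changes neither the list nor the markers. By (P1), on either input the real and pruned runs can thus be coupled so that their outputs differ with probability at most $\delta/16$.

Since $z\in Q$, the pruned runs on $x$ and $x'$ visit the same records in the same order. Call the sequence of head counts the *transcript*; it determines the list. By (P2), equal transcript prefixes lead to equal decisions of the rule.

At a test of $w$, the parameters on the two inputs differ by some $\Delta$ with $|\Delta|\le2L/\lambda(w)$, and $\Delta=0$ if the two scores agree. Take $a=4L/\varepsilon$. The lower bound on the scales gives $|a\Delta|\le1/4$. By (P3), every transcript satisfies
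$$2a^2\sum_{\text{markers}}\Delta^2\le2\cdot\frac{16L^2}{\varepsilon^2}\cdot\frac{4L^2}{\mu}=L .$$

Let $\Lambda$ be the log-likelihood ratio of the transcript on $x$ against $x'$. It is the sum of the terms $\ell(T)$ over the tests. Applying Lemma A.1 to each test, conditionally on the past, gives $\mathbb E_x e^{a\Lambda-L}\le1$. By Markov's inequality,
$$P_x(\Lambda>\varepsilon/2)\le e^{L-a\varepsilon/2}=e^{-L}.$$
So the pruned runs satisfy the privacy inequality with parameters $(\varepsilon/2,e^{-L})$. For the real runs the additive term becomes $e^{-L}+(1+e^{\varepsilon/2})\delta/16\le\delta/2$. The same argument applies with $x$ and $x'$ exchanged. □

*Proof of Corollary 4.2.* Take $Q=\{z\}$. On both inputs the score of $z$ is at most 1, so a test of $z$ has $\theta\le1-L$. Hence $z$ is listed with probability at most $2e^{1-L}\le\delta/16$, which is (P1). Condition (P2) is immediate. Scores change only in $N(z,1)$, which gives (P3). Normal records have negative score, so (1) gives the last claim. □

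### A.3 Proof of Theorem 4.3

The markers in a ball of radius 1 are pairwise within distance 2. The last of them was not skipped, so there are at most $K$. They satisfy $\sum\lambda^{-2}\le K/\alpha^2\le1/\mu$, and Corollary 4.2 gives privacy and (D2).

For part 1, apply (1) to the records in $N(w,2)$. Except with probability $2B_x(w,2)e^{-L}$, none with score at most 0 is listed, and every tested one with score at least $\alpha$ gets two heads. In that case all markers in $N(w,2)$ are borderline. Hence $w$ is tested, and it is listed.

For part 2, note that $\alpha^2/\mu\ge8L\ge1$. Suppose that $w\in x$ and $B_x(w,3)\le\tau-\alpha$. Every $u\in N(w,2)$ has $N(u,1)\subseteq N(w,3)$, so $s_0(u,x)\ge\alpha$. Thus no record in $N(w,2)$ is borderline. Part 1 bounds the error by $2\tau e^{-L}\le\gamma$. □

### A.4 Proofs of Lemma 4.4 and Theorem 4.5

*Proof of Lemma 4.4.* Fix a ball of radius 1. For $G\in\{\alpha,2\alpha,4\alpha,\dots\}$, let $\mathcal C_G$ consist of its markers with $G\le3\lambda<2G$. These classes cover all its markers. Call two markers *adjacent* if their distance is at most 1.

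We first show that $\mathcal C_G$ contains no triangle. Suppose that $u_1,u_2,u_3\in\mathcal C_G$ are pairwise adjacent and were processed in this order. At the time $u_2$ is processed, let $F$ be the set of markers in $N(u_2,2)\setminus N(u_2,1)$. Then $|F|=3\lambda(u_2)-\alpha$. Since $u_2$ was not skipped, at that time
$$|F\setminus N(u_1,1)|\le D(u_2,u_1)<\lambda(u_1)-\alpha<2\lambda(u_2)-\alpha .$$
So more than $\lambda(u_2)$ members of $F$ lie in $N(u_1,1)$, which is contained in $N(u_3,2)$. All of them lie outside $N(u_2,1)$. When $u_3$ is processed we therefore have $D(u_3,u_2)>\lambda(u_2)$, and $u_3$ is skipped. This is a contradiction.

Now let $w$ be the last member of a nonempty $\mathcal C_G$. All members are within distance 2 of each other. Those not adjacent to $w$ thus number at most $D(w,w)=3\lambda(w)-\alpha<2G-1$, with $D$ evaluated when $w$ is processed.

The other members adjacent to $w$ are pairwise nonadjacent, as there is no triangle. Applying the same bound to the last of them shows that there are fewer than $2G$. Hence $|\mathcal C_G|\le4G$, and
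$$\sum_u\lambda(u)^{-2}\le\sum_G4G\cdot\frac9{G^2}=\frac{72}{\alpha}.\qquad\square$$

*Proof of Theorem 4.5.* All scales are at least $\alpha/3\ge24\mu\ge32L^2/\varepsilon$. Lemma 4.4 and Corollary 4.2 give privacy and (D2).

Let $w\in x$ have $B_x(w,2)\le\tau-\alpha$. For $u\in N(w,1)$ we have $N(u,1)\subseteq N(w,2)$. Markers are distinct records of $x$, so at all times
$$s_0(u,x)\ge\alpha+B_x(w,2)-B_x(u,1)\ge\alpha+D(w,u).\tag{2}$$

By (1), except with probability $2\tau e^{-L}\le\gamma$, every record $u\in N(w,1)$ that is tested with $\lambda(u)\le s_0(u,x)$ gets two heads. Assume that this holds. Then every marker $u\in N(w,1)$ has $\lambda(u)>s_0(u,x)$, so by (2) the rule does not skip $w$. Taking $u=w$ in (2) gives $\lambda(w)\le s_0(w,x)$, so $w$ is listed. □

### A.5 Proofs of Lemma 4.6 and Theorem 4.7

*Proof of Lemma 4.6.* Let $z\in Z_x(w)$. The triangle inequality gives $N(z,1)\subseteq Y_x(w)$.

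Suppose that $x(N(z,1)\cap N(w,1))\ge\tau/3$. Every $v\in N(z,1)$ has $N(v,2)\supseteq N(z,1)$, and hence lies in $R_x(w,2)$. Thus $B_x(z,1)\le x(Z_x(w))\le\tau-2$.

Otherwise,
$$B_x(z,1)<\tau/3+x(Y_x(w)\setminus N(w,1))<5\tau/6\le\tau-2.\qquad\square$$

*Proof of Theorem 4.7.* We have $\tau\ge16\mu$ and $\tau/4\ge32L^2/\varepsilon$. So the first run is $(\varepsilon/2,\delta/2)$-SP by Theorem 4.3.

For the second run, fix neighbors $x$ and $x'=x+z$, and take $Q=N(z,1)$. Both databases have at least $\tau-1$ records in $N(z,1)$. By Lemma 4.6, for $y\in\{x,x'\}$,
$$z\in Z_y(w)\ \Rightarrow\ f(w,y)=0.\tag{3}$$

*(P1).* Let $y\in\{x,x'\}$ and $\nu=B_y(z,1)$. Each $w\in Q$ has $f(w,y)=0$ by (3), and $B_y(w,2)\ge\nu$. So $s_1(w,y)\le-(\nu-2\tau)_+$. At most $\nu$ records lie in $Q$. The probability that one of them is listed is therefore at most
$$2\nu\, e^{-L}e^{-8L(\nu-2\tau)_+/\tau}\le4\tau e^{-L}\le\delta/16 .$$

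*(P2).* If $w\notin Q$, then $z\notin N(w,1)$. So the sets $R(w,\cdot)$, $Z(w)$ and $Y(w)$ are the same on $x$ and $x'$. In particular, markers outside $Q$ have the same conflicts on both inputs.

If $z\in Z(w)$, then $f$ vanishes on both inputs by (3). If $z\notin Z(w)$, the count in $Z(w)$ is unchanged, so $f$ changes by at most 1, and only if $z\in Y(w)$. Since $N(w,2)\subseteq Y(w)$, the score $s_1$ also changes by at most 1, and only if $z\in Y(w)$.

*(P3).* Let $u$ and $w$ be markers whose scores change, with $u$ processed first. Since $z\in Y(w)$, we have $d(w,z)\le4$. Since $z\in N(u,2)\cup R(u,3)$, it follows that $w\in N(u,6)\cup R(u,7)$. That is, $u$ conflicts with $w$. The last such marker was not skipped, so there are at most $\tau$ of them. They satisfy $\sum\lambda^{-2}\le16/\tau\le1/\mu$.

Theorem 4.1 and composition now show that Construction 2 is $(\varepsilon,\delta)$-SP.

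*(D2).* A normal record $w$ has $s_0<0$. It also has $x(Z_x(w))\ge\tau$, so $s_1\le0$. It is listed with probability at most $4e^{-L}\le\gamma$.

*(D1).* Let $w\in x$ have $B_x(w,7)\le\tau-2$. If $B_x(w,1)\le3\tau/4$, Theorem 4.3(1) shows that the first run lists $w$ except with probability $2\tau e^{-L}\le\gamma$.

Otherwise $N(w,7)\setminus N(w,1)$ holds fewer than $\tau/4$ records. Then $f(w,x)\ge\tau/4$, and so $s_1(w,x)\ge\tau/4$.

Suppose that $w\in R_x(u,7)$. Then at least $\tau/3$ records lie in $N(u,1)\cap N(w,7)$. One of them must lie in $N(w,1)$, so $d(u,w)\le2$. Hence every marker that conflicts with $w$ lies in $N(w,6)$, which holds fewer than $\tau$ records. The second run therefore tests $w$, and by (1) lists it except with probability $2e^{-L}\le\gamma$. □

### A.6 Proof of Lemma 5.1

Let $F_j$ indicate that $M(x_V)$ lists $w_j$, and put
$$U_{ij}=\frac{V_{ij}-p_j}{\sqrt{p_j(1-p_j)}}.$$
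The function $g_j(p)=\mathbb E[F_j\mid p_j=p]$ is a polynomial, and its values at 0 and 1 are those in the statement. Differentiating the Bernoulli weights gives
$$\mathbb E\Big[F_j\sum_iU_{ij}\ \Big|\ p_j=p\Big]=\sqrt{p(1-p)}\;g_j'(p).$$
Put $S_i=\sum_jF_jU_{ij}$. Integrating against the density of $p_j$ and summing over $j$ gives
$$\sum_i\mathbb E S_i=\frac1\pi\sum_j\big(g_j(1)-g_j(0)\big).\tag{4}$$

Define $S_i'$ like $S_i$, but from a run of $M$ on $x_V$ with $z(V_i)$ removed. That database is a neighbor of $x_V$ and does not depend on row $i$. Given $p_1,\dots,p_m$, the variables $U_{i1},\dots,U_{im}$ have mean 0 and variance 1. They are independent of each other and of this run. So $\mathbb ES_i'=0$ and $\mathbb E|S_i'|\le\sqrt m$.

Now condition on $V$ and the $p_j$. Both $|S_i|$ and $|S_i'|$ are at most $b=\sum_j|U_{ij}|$. Integrating the privacy inequality over tail events gives
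$$\mathbb E(S_i)_+\le e^\varepsilon\,\mathbb E(S_i')_++\delta b,\qquad \mathbb E(S_i)_-\ge e^{-\varepsilon}\,\mathbb E(S_i')_--\delta b .$$
Subtract, remove the conditioning, and use $\mathbb Eb\le m$ and $e^\varepsilon-1\le2\varepsilon$. This gives $\mathbb ES_i\le2\varepsilon\sqrt m+2\delta m$. By (4),
$$\frac1m\sum_j\big(g_j(1)-g_j(0)\big)\le2\pi q\Big(\frac{\varepsilon}{\sqrt m}+\delta\Big)\le2\pi\Big(\frac1{200}+\frac1{100}\Big)<\frac1{10}.$$
Replacing $F_j$ by $1-F_j$ gives the other sign. □

### A.7 Proof of Theorem 5.2

Each space below is a connected graph with its shortest-path metric. Suppose that $M$ is a detector for it with the stated parameters. Privacy, together with (D2) for the database with $w$ removed, gives
$$w\text{ occurs once in }x\text{ and }B_x(w,1)\ge\tau\ \Rightarrow\ P(M(x)\text{ lists }w)\le e\gamma+\delta\le0.1.\tag{5}$$

**Case 1.** Let $m=\lceil(200\varepsilon\alpha)^2\rceil$. The graph has:

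- targets $w_1,\dots,w_m$, each with a pendant vertex $p_j$;
- for each $v\in\{0,1\}^m$, a vertex $z_v$ joined to the $w_j$ with $v_j=1$;
- a hub $h$ joined to every $z_v$.

Let $x_0$ contain each $w_j$ once, each $p_j$ with multiplicity $\tau-\alpha-1$, and $\tau$ copies of $h$. Take $q=\alpha$ and $z(v)=z_v$. The hub makes every $z_v$ sensitive, so Lemma 5.1 applies.

If column $j$ is all zeros, then $B(w_j,c)=\tau-\alpha$ because $c<2$. So $g_j(0)\ge1-\gamma$. If it is all ones, then $B(w_j,1)=\tau$, so $g_j(1)\le0.1$ by (5). This contradicts the lemma.

**Case 2.** Let $m=\lceil(200\varepsilon\tau)^2\rceil$. The graph has:

- for $t\in[m]$ and $j\in[\alpha]$, a target $w_{t,j}$ with a pendant vertex $p_{t,j}$;
- for $t\in[m]$ and $v\in\{0,1\}^\alpha$, an inner vertex $z_{t,v}$ joined to the $w_{t,j}$ with $v_j=1$;
- for $u\in\{0,1\}^m$, an outer vertex $y_u$ joined to every $z_{t,v}$ with $u_t=1$;
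- a hub $h$ joined to every $y_u$.

The database contains each target once, each pendant vertex $\tau-2\alpha$ times, and $\tau$ copies of $h$. For each $t$, a $2\alpha\times\alpha$ matrix $V^t$ adds one record $z_{t,v}$ for each row $v$. A $\tau\times m$ matrix $W$ adds one record $y_u$ for each row $u$.

The vertices at distance less than 3 from $w_{t,j}$ are the $\alpha$ targets $w_{t,j'}$, the vertex $p_{t,j}$, the $z_{t,v}$ with $v_j=1$, and the $y_u$ with $u_t=1$. This has two consequences.

(a) If column $j$ of $V^t$ and column $t$ of $W$ are all zeros, then $B(w_{t,j},c)\le\tau-\alpha$. So $w_{t,j}$ is listed with probability at least $1-\gamma$.

(b) If column $j$ of $V^t$ is all ones, then $B(w_{t,j},1)\ge\tau$. So $w_{t,j}$ is listed with probability at most $0.1$.

Independently for each $t$, choose $j_t\in[\alpha]$ uniformly, and let $V^t$ be a Tardos matrix with column $j_t$ overwritten by zeros. Condition on these choices, and apply Lemma 5.1 to $W$ with targets $w_{t,j_t}$. The hub supplies the required sensitivity.

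Average over the choices and use (a). For some $t$, the target $w_{t,j_t}$ is then listed with probability at least $0.9-\gamma$ when column $t$ of $W$ is all ones. By averaging, we can fix such a $W$, and all $V^{t'}$ with $t'\ne t$, so that this bound still holds over the choice of $(j_t,V^t)$.

Every $z_{t,v}$ is now adjacent to $\tau$ outer records. Moreover $2\alpha\le\tau$ and $\alpha\ge(200\varepsilon\cdot2\alpha)^2$. So Lemma 5.1 applies to $V^t$ with targets $w_{t,1},\dots,w_{t,\alpha}$. It shows that for some $j$, the target $w_{t,j}$ is listed with probability at least $0.8-\gamma$ when column $j$ of $V^t$ is all ones. This contradicts (b).

**Case 3.** Let $m=\lceil(200\varepsilon\tau)^2\rceil$. The graph has:

- cloud vertices $u\in\{4,5,6,7\}^m$, with $u$ and $u'$ joined when $\|u-u'\|_\infty=1$;
- for each $t\in[m]$, a path $w_t-p_t-a_t$;
- for each $t$ and each $o\in\{4,5,6\}^m$ with $o_t=4$, a vertex $b_{t,o}$ joined to $a_t$ and to every $u\in o+\{0,1\}^m$ with $u_t=4$.

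Fix $t$ and label the vertices as follows.

- The vertices $w_t,p_t,a_t,b_{t,o}$ get $0,1,2,3$.
- A cloud vertex $u$ gets $u_t$.
- For $t'\ne t$, the vertices $b_{t',o},a_{t'},p_{t'},w_{t'}$ get $o_t+1,\,6,\,7,\,7$.

Labels differ by at most 1 along every edge. So each label is a lower bound on the distance from $w_t$.

Choose $o\in\{4,5,6\}^m$ uniformly, and an independent $\tau\times m$ Tardos matrix $V$. The database contains each $w_t$ once, each $p_t$ with multiplicity $\tau-\alpha-1$, and the $\tau$ cloud records $o+V_i$. The cloud records are pairwise within distance 1, so each is sensitive.

Let $G_t(l)$ be the probability that $w_t$ is listed when coordinate $t$ of every cloud record is overwritten by $l$. Apply Lemma 5.1 for each $o$, and average over $o$. Since $o_t$ is uniform on $\{4,5,6\}$ and independent of the other coordinates, the differences telescope:
$$\frac1m\sum_t\frac{G_t(7)-G_t(4)}3\le\frac1{10}.\tag{6}$$

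When $l=7$, the labels show that the only records at distance less than 7 from $w_t$ are $w_t$ and the copies of $p_t$. So $B(w_t,c)=\tau-\alpha$, and $G_t(7)\ge1-\gamma\ge0.975$.

When $l=4$, all $\tau$ cloud records are adjacent to $b=b_{t,o'}$, where $o'$ is $o$ with coordinate $t$ set to 4. Add $\alpha$ copies of $b$, then $\alpha$ copies of $a_t$, then $\alpha$ copies of $p_t$. Each step joins two neighbors:

- the unit ball of $b$ contains the $\tau$ cloud records;
- the unit ball of an added $a_t$ contains the copies of $p_t$, the copies of $b$, and itself, at least $\tau$ in all;
- the unit ball of an added $p_t$ contains the earlier copies of $p_t$, the copies of $a_t$, and itself, again at least $\tau$.

At the end $B(w_t,1)=\tau$. Use (5), and apply the privacy inequality $3\alpha$ times. Since $3\alpha\varepsilon\le1$,
$$G_t(4)\le e^{3\alpha\varepsilon}(0.1+3\alpha\delta)\le0.13\,e<0.36 .$$
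Thus $G_t(7)-G_t(4)>0.6$ for every $t$, which contradicts (6).

**Case 4.** Take two adjacent vertices $w$ and $p$. Let $x$ consist of $w$ and $\tau-2$ copies of $p$. With margin 1, (D1) requires $w$ to be listed with probability at least $1-\gamma$. But $x+p$ is a neighbor of $x$, and (5) applies to $w$ in $x+p$. So $M(x)$ lists $w$ with probability at most $0.1e+\delta<0.3$, a contradiction. □
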